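# Truncated ℓ_1 Minimization and Uniform Sparse Recovery beyond the ℓ_1 Threshold of Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The null space property determines the largest number $k(A)$ such that ℓ_1 minimization recovers every $k(A)$-sparse vector $x$ from $Ax$. Nonconvex ℓ_p models and reweighted ℓ_1 algorithms were designed to pass this limit. It has been asked whether, for Gaussian matrices, any polynomial time algorithm passes it for all sparse vectors at once. We answer this question affirmatively when the two dimensions of the matrix are proportional. Let $A$ be an $m\times n$ Gaussian matrix with $\delta n\le m\le(1-\delta)n$ for a fixed $\delta>0$. We give an algorithm which solves one eigenvalue problem and a bounded number of linear programs, all but two of them truncated ℓ_1 problems. With probability exponentially close to one, it stably recovers every vector with at most $k(A)+\kappa n$ nonzero entries. The constant $\kappa>0$ depends only on $\delta$, and is very small. For each $0<p<1$, on a sparsity range of the same form, the output for noiseless data is the unique solution of the ℓ_p minimization problem. The proof does not use the value of $k(A)$. It rests on a structure theorem for the null vectors which nearly violate the null space property.

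**Keywords.** Truncated ℓ_1 minimization, ℓ_p minimization, null space property, strong threshold, uniform recovery, Gaussian matrices.

**AMS subject classification 2020.** 90C05, 90C26, 94A12, 60B20

## 1 Introduction

Let $A\in R^{m\times n}$ with $m<n$. Two standard models for recovering a sparse vector $x$ from $b=Ax$ are the ℓ_1 minimization problem

$$\min_{z\in R^n}\|z\|_1,\qquad\text{s.t.}\quad Az=b,\tag{1.1}$$

and the ℓ_p minimization problem

$$\min_{z\in R^n}\|z\|_p^p,\qquad\text{s.t.}\quad Az=b,\qquad 0<p<1.\tag{1.2}$$

Problem (1.1) recovers every $k$-sparse vector as its unique solution if and only if

$$F_k(\xi):=\max_{|S|\le k}\big(\|\xi_S\|_1-\|\xi_{S^C}\|_1\big)<0,\qquad\forall\ \xi\in N(A),\ \xi\ne0,\tag{1.3}$$

where $N(A)$ is the null space of $A$. This is the null space property [5]. We write $k(A)$ for the largest $k$ satisfying (1.3). For a Gaussian matrix with $m$ proportional to $n$, the number $k(A)$ is also proportional to $n$, and the ratio is called the strong threshold of ℓ_1 minimization. Lower bounds for it are given in [7, 13], and it tends to about $0.239$ as $m/n\to1$ [8].

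Problem (1.2) can have a higher strong threshold [16], but it is NP-hard in general [10]. It is usually treated by reweighted ℓ_1 minimization [2]. A related method, iterative support detection [17], solves a sequence of truncated ℓ_1 problems

$$\min_{z\in R^n}\|z_T\|_1,\qquad\text{s.t.}\quad Az=b,\tag{1.4}$$

where $T^C$ is an estimate of the support. Chen and Zhou [4] studied convergence of the reweighted algorithm to a stationary point, and uniqueness of the ℓ_p solution under a truncated null space property. Their two results leave open whether the unique solution can always be computed in a sparsity range where (1.3) fails.

Khajehnejad, Xu, Avestimehr and Hassibi [12] proved that a two-step reweighted algorithm improves on (1.1) for certain random signals drawn independently of $A$. They pointed out that no polynomial time algorithm was known to have a higher *strong* threshold for Gaussian matrices. We are not aware of a later answer. There are two difficulties. The signal may be chosen after $A$ is known, with arbitrary magnitudes. Moreover, an algorithm must beat $k(A)$ itself, and not merely a lower bound for it.

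In this paper we give such an algorithm. Let $\sigma_k(x)$ be the ℓ_1 distance from $x$ to the set of $k$-sparse vectors. Fix $\delta\in(0,1/2]$, let $\delta n\le m\le(1-\delta)n$, and let $A$ have independent standard normal entries. We prove that, with probability exponentially close to one, the output $\hat x$ for the data $b=Ax+\varepsilon$ satisfies

$$\|\hat x-x\|_2\le\frac{C_1}{\sqrt n}\big(\sigma_K(x)+\|\varepsilon\|_2\big),\qquad K=k(A)+\lfloor\kappa n\rfloor,\tag{1.5}$$

simultaneously for all $x\in R^n$ and $\varepsilon\in R^m$. The positive constants $\kappa$ and $C_1$ depend only on $\delta$.

The algorithm uses a large constant $C_0$ and a small constant $t>0$, both depending only on $\delta$. It does not need $k(A)$. Set

$$\bar k=\lfloor m/3\rfloor,\quad j=\lceil t^{1.5}n\rceil,\quad r=\lceil16t^{-1.5}\rceil,\quad\tau=e^{-1/t^2},\quad\gamma=\tau^{17},\quad a=\frac1{6C_0}.\tag{1.6}$$

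**Algorithm 1.**

1. Find a solution $z^0$ of (1.1) and a dual solution, that is, a vector $v\perp N(A)$ with $\|v\|_\infty\le1$ and $v^Tz^0=\|z^0\|_1$. Let $s_i=1$ if $v_i\ge0$ and $s_i=-1$ otherwise. Let $E$ index the $m+j$ largest entries of $|v|$, and set $\rho=2C_0\sigma_{\bar k}(z^0)$.

2. Find weights $w$ solving
$$\min_{w\in\Omega_E}\ \max_{z\in\mathcal C}\ \sum_{i=1}^n w_is_iz_i,\tag{1.7}$$
where
$$\Omega_E=\Big\{w\in[0,1]^n\ \Big|\ w_{E^C}=0,\ \sum_iw_i=4j\Big\},$$
$$\mathcal C=\{z\mid Az=b,\ \|z\|_1\le\|z^0\|_1+\gamma\rho,\ \|z-z^0\|_1\le\rho\}.$$

3. Restrict the quadratic form $\sum_iw_i\xi_i^2$ to $V_E=\{\xi\in N(A)\mid\xi_{E^C}=0\}$. Let $W$ be the span of orthonormal eigenvectors for its $r$ smallest eigenvalues.

4. Take a $(t\rho/\sqrt n)$-net, with at most $(3/t)^r$ points, of the ball of radius $\rho/\sqrt n$ in $W$. For each net point $\zeta$, solve (1.4) with $T^C$ indexing the $\lceil a^2n\rceil$ largest entries of $|z^0+\zeta|$.

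5. Among $z^0$ and the solutions found in Step 4, return a vector $\hat x$ with the smallest $\sigma_{\bar k}$.

Dualizing the inner problem turns (1.7) into a linear program with $O(n)$ variables and constraints. The number of linear programs in Step 4 is bounded independently of $n$. Thus, for fixed $\delta$, Algorithm 1 is a polynomial time method in the same sense as (1.1).

The idea is as follows. If (1.1) fails for a signal whose sparsity is only slightly above $k(A)$, its error nearly violates (1.3). In Section 2 we show that every such null vector has light tails. If it is supported on at most $m+j$ coordinates, it also has many more small entries than the $n-m-1$ zeros which linear algebra can force. These two facts are the main new ingredients. In Section 3 we deduce that the error is close to $W$, so that one of the truncated problems in Step 4 succeeds. In Section 4 we apply the result to (1.2).

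Several ideas come from earlier work. A support estimate which is more than half correct is known to improve ℓ_1 recovery [9, 15, 17]. Step 3 resembles the null vector method in phase retrieval [3], and Step 4 is a subspace enumeration as in [1]. The proof of Lemma 2.3 adds fresh rows, as in the cavity method [14], and the proof of Lemma 2.4 is a counting argument of Peierls type.

A Gaussian matrix will always have independent standard normal entries. We use the following known facts, where $s_{\min}$ is the smallest singular value.

**Lemma 1.1.** [6], [11, Proposition A.3] *Let $G$ be an $N_1\times N_2$ Gaussian matrix with $N_1\ge N_2\ge2$, and let $y>0$.*

*(1) If $\varphi$ is $L$-Lipschitz in the Frobenius norm, each of the events $\pm(\varphi(G)-\mathbb E\varphi(G))\ge y$ has probability at most $\exp(-y^2/(2L^2))$.*

*(2) $\mathbb Es_{\min}(G)\ge\sqrt{N_1}-\sqrt{N_2}$ and $\mathbb E\|G\|\le\sqrt{N_1}+\sqrt{N_2}$.*

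*(3) With $q=N_1-N_2+1$, we have $\mathbb P(s_{\min}(G)\le y)\le(ey\sqrt{N_1}/q)^q$.*

We write $\|\cdot\|$ for the ℓ_2 norm and the spectral norm, $\|x\|_0$ for the number of nonzero entries, and $x_{[i]}$ for the $i$th largest entry of $|x|$. We always assume $\delta n\le m\le(1-\delta)n$ and set $d=n-m$. The letters $c$ and $C$ denote positive constants which depend only on $\delta$, never on $t$, and may change from line to line. The parameter $t$ is sufficiently small in terms of $\delta$, and $n$ is sufficiently large in terms of $\delta$ and $t$. An event holds *with high probability* if its probability is at least $1-e^{-c'n}$ for some $c'=c'(\delta,t)>0$.

## 2 Null space analysis

The null space of a Gaussian matrix $A$ is a uniformly distributed subspace of dimension $d$. We may therefore assume that

$$N(A)=\{Bu\mid u\in R^d\},$$

where $B$ is an $n\times d$ Gaussian matrix. We write $B_Z$ for the submatrix with rows in $Z$, and define

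$$M_k=\max_{\|u\|=1}F_k(Bu),\qquad\mu_k=\mathbb EM_k.$$

Since $F_k(h)=2\sum_{i\le k}h_{[i]}-\|h\|_1$ is also the maximum in (1.3), we have

$$|F_k(h)-F_k(h')|\le\|h-h'\|_1,\qquad F_{k+q}(h)\le F_k(h)+\frac{2q\|h\|}{\sqrt k}.\tag{2.1}$$

In particular, $M_k$ is a $\sqrt n$-Lipschitz function of $B$. Hence with high probability

$$|M_k-\mu_k|\le t^6n,\qquad k=1,\dots,n.\tag{2.2}$$

**Lemma 2.1.** *There are constants $c_0>0$ and $C_0\ge1$, depending only on $\delta$, such that the following statements hold with high probability.*

*(1) $\|B\|\le3\sqrt n$, and $(Bu)_{[i]}\ge c_0$ for all unit vectors $u$ and all $i\le3m/4$.*

*(2) $\sqrt n\|\xi\|\le C_0\sigma_{2\bar k}(\xi)$ for all $\xi\in N(A)$.*

*(3) $c_0n\le k(A)\le0.32m$.*

**Proof** The bound on $\|B\|$ follows from Lemma 1.1(1) and (2). Consider a submatrix of $B$ with $n-\lfloor3m/4\rfloor\ge d+m/4$ rows. For small $c$, Lemma 1.1(3) shows that its smallest singular value is at most $c\sqrt n$ with probability at most $(4ec/\delta)^{\delta n/4}\le e^{-n}$. There are at most $2^n$ such submatrices. Hence, with high probability, for every unit $u$ the $n-\lfloor3m/4\rfloor$ smallest entries of $|Bu|$ have norm at least $c\sqrt n$. The largest of them is then at least $c$, which proves (1). It follows that $\sigma_{2\bar k}(Bu)\ge cm/13$, which proves (2).

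By (2), $F_k(\xi)\le(2\sqrt k-\sqrt n/C_0)\|\xi\|$ on $N(A)$. This gives the lower bound in (3), after decreasing $c_0$. The null vectors supported on the first $m+1$ coordinates form a line, distributed as the span of a Gaussian vector $g\in R^{m+1}$. We have

$$\mathbb P(|g_1|>1)<0.318,\qquad\mathbb E\big(|g_1|1_{|g_1|>1}\big)=e^{-1/2}\,\mathbb E|g_1|>0.6\,\mathbb E|g_1|.$$

So with high probability fewer than $0.32m$ entries carry more than half of $\|g\|_1$. This gives the upper bound. □

This lemma fixes the constant $C_0$ in Algorithm 1.

**Lemma 2.2.** *With high probability, the following statements hold for every set $E$ with $|E|=m+j$, where $Z=E^C$.*

*(1) $\dim V_E=j$, and $\mathrm{dist}(\xi,V_E)\le\|\xi_Z\|/\tau$ for all $\xi\in N(A)$.*

*(2) If $v\perp N(A)$ and $\|v\|_\infty\le1$, then $\min_{i\in E}|v_i|\le1-\tau$.*

*(3) For every $w\in\Omega_E$, the $r$th smallest eigenvalue of the form $\sum_iw_i\xi_i^2$ on $V_E$ is at least $j/(36n)$.*

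**Proof** For fixed $E$ and $s\in\{-1,1\}^E$, the matrix

$$G=\big[\,B_Z^T,\ \ B_E^Ts/\sqrt{|E|}\,\big]$$

is Gaussian of size $d\times(d-j+1)$. By Lemma 1.1(3),

$$\mathbb P\big(s_{\min}(G)\le3\tau\sqrt n\big)\le(3e\tau t^{-1.5})^j\le e^{-2n}.$$

There are at most $3^n$ pairs $(E,s)$. We may thus assume that $s_{\min}(G)>3\tau\sqrt n$ for all of them, and that $\|B\|\le3\sqrt n$.

In particular, $B_Z$ has rank $d-j$ and $\|B_Z^\dagger\|\le1/(3\tau\sqrt n)$. Since $\xi-BB_Z^\dagger\xi_Z\in V_E$, we obtain (1). For (2), choose $s$ with $s_iv_i=|v_i|$. From $B^Tv=0$ we get

$$3\tau\sqrt{n|E|}\le\|B_Z^Tv_Z+B_E^Ts\|=\|B_E^T(s-v_E)\|\le3\sqrt n\,\|s-v_E\|.$$

So $1-|v_i|\ge\tau$ for some $i\in E$.

For (3), let the columns of $U_Z\in R^{d\times j}$ be an orthonormal basis of $N(B_Z)$, chosen as a Borel function of $B_Z$. For $J\subset E$ with $|J|=4j$, the matrix $B_JU_Z$ is Gaussian of size $4j\times j$. Define

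$$\varphi(B_JU_Z)=\min\{\|B_JU_ZY\|_F\mid Y\in R^{j\times r},\ Y^TY=I\}.$$

The function $\varphi$ is 1-Lipschitz, and its mean is at least $\sqrt r\,\mathbb Es_{\min}(B_JU_Z)\ge\sqrt{rj}$. Hence $\varphi^2\ge rj/4$, except with probability $e^{-rj/8}\le e^{-2n}$. With high probability this holds for all of the at most $3^n$ pairs $(E,J)$.

Every $w\in\Omega_E$ is a convex combination of indicator vectors of such sets $J$. Every $r$-dimensional subspace of $V_E$ is the range of some $BU_ZY$. One of the $r$ columns $\xi$ of this matrix therefore satisfies $\sum_iw_i\xi_i^2\ge j/4$, while $\|\xi\|^2\le9n$. The Courant–Fischer theorem gives (3). □

The next two lemmas describe all near maximizers of $F_k(Bu)$, without evaluating $M_k$. The first says that they have light tails.

**Lemma 2.3.** *With high probability the following holds for all $k$ with $c_0n\le k\le m/3$. If $\|u\|=1$, $h=Bu$ and $F_k(h)\ge M_k-t^6n$, then*

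$$\sum_iw_ih_i^2\le Ct^{1.7}n+Ct^{-0.9}\sum_iw_i|h_i|,\qquad\forall\ w\in[0,1]^n.\tag{2.3}$$

**Proof** By a union bound we may fix $k$. Set $q=\lceil t^{1.7}n\rceil$ and $l=\lceil t^{3.5}n\rceil$. We first show that, for a Gaussian vector $g\in R^d$ independent of $B$,

$$\mathbb E\max_{\|u\|=1}\big(F_k(Bu)+\sqrt q\,g^Tu\big)\le\mu_k+Cq.\tag{2.4}$$

Form $\tilde B$ by appending $q$ independent Gaussian rows to $B$. We may take $\sqrt q\,g^T$ to be their sum. Adding the new indices to the set $S$ in (1.3) and using (2.1), we find

$$F_k(Bu)+\sqrt q\,g^Tu\le F_{k+q}(\tilde Bu)\le F_k(\tilde Bu)+2q\|\tilde B\|/\sqrt k.$$

The last term has mean at most $Cq$. Let $\tilde u$ maximize $F_k(\tilde Bu)$ on the unit sphere, and let $Q$ be a uniformly random set of $q$ rows, independent of $\tilde B$. Then

$$F_k(\tilde B\tilde u)\le\max_{\|u\|=1}F_k(\tilde B_{Q^C}u)+\|\tilde B_Q\tilde u\|_1.$$

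The first term on the right has mean $\mu_k$, because $\tilde B_{Q^C}$ has the law of $B$. The second has mean $\frac q{n+q}\mathbb E\|\tilde B\tilde u\|_1\le Cq$. This proves (2.4).

Now fix a set $H$ with $|H|=l$ and a unit vector $y\in R^H$, and let

$$\Psi_{H,y}(B)=\max_{\|u\|=1}\big(F_k(Bu)+\sqrt q\,y^TB_Hu\big).$$

Let $B'$ be $B$ with the rows in $H$ replaced by independent copies. Then $B'$ is independent of the Gaussian vector $B_H^Ty$, and

$$|F_k(Bu)-F_k(B'u)|\le\sqrt l\,(\|B\|+\|B'\|).$$

Since $\sqrt{ln}\le q$, (2.4) gives $\mathbb E\Psi_{H,y}\le\mu_k+Cq$. The function $\Psi_{H,y}$ is $2\sqrt n$-Lipschitz. So it exceeds its mean by $q$ with probability at most $\exp(-t^{3.4}n/8)$.

Let $y$ range over a $\frac12$-net of the unit sphere of $R^H$ with at most $5^l$ points. The number of pairs $(H,y)$ is at most $\exp(Ct^{3.5}\log(1/t)n)$. Thus with high probability $\Psi_{H,y}\le\mu_k+Cq$ for all of them.

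For $h$ as in the lemma, (2.2) gives $F_k(h)\ge\mu_k-q$. Hence $y^Th_H\le C\sqrt q$ for all pairs, and so $\|h_H\|^2\le Cq$ for all $H$. Let $H$ index the $l$ largest entries of $|h|$. The other entries are at most $C\sqrt{q/l}\le Ct^{-0.9}$. Splitting the sum in (2.3) over $H$ and $H^C$ completes the proof. □

The second lemma says that the nonzero entries of a near maximizer with small support cannot stay away from zero. If they did, we could narrow the gap by a rank one change of $B$. The changed matrix would be exponentially more likely, and it would almost determine the change.

**Lemma 2.4.** *With high probability the following holds for all $k$ with $c_0n\le k\le m/3$. If $\|u\|=1$, $\|Bu\|_0\le m+j$ and $F_k(Bu)\ge M_k-t^6n$, then at least $d+4j$ entries of $|Bu|$ are at most $2t$.*

**Proof** Fix $k$. Let $\mathcal G$ be the set of matrices $B$ which satisfy (2.2) and Lemma 2.1(1), and in which any $d-j$ rows are linearly independent. Fix a $t^6$-net $\mathcal N$ of the unit sphere of $R^j$ with $|\mathcal N|\le(3/t^6)^j$.

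A *label* is a triple $\lambda=(Z,X,y)$, where $Z$ and $X$ are disjoint index sets with $|Z|=d-j$ and $|X|\le6j$, and $y\in\mathcal N$. It defines the unit vector $u_\lambda=U_Zy$, with $U_Z$ as in the proof of Lemma 2.2. This vector depends on $B$ only through $B_Z$. Let $\mathcal B_\lambda$ be the set of $B\in\mathcal G$ for which $h=Bu_\lambda$ satisfies

$$F_k(h)\ge\mu_k-t^5n,\qquad\{i\mid|h_i|\le t\}=Z\cup X.\tag{2.5}$$

Suppose that $B\in\mathcal G$ and that some $u$ violates the lemma. Choose $Z$ among the zeros of $Bu$, and $y\in\mathcal N$ with $\|U_Zy-u\|\le t^6$. Then $h=BU_Zy$ satisfies $\|h-Bu\|\le3t^6\sqrt n$. Hence $F_k(h)\ge\mu_k-5t^6n$, and at most $d+4j+9t^{10}n\le d+5j$ entries of $|h|$ are at most $t$. So $B$ lies in some $\mathcal B_\lambda$. It remains to bound $\sum_\lambda\mathbb P(\mathcal B_\lambda)$.

*Narrowing the gap.* Let $B\in\mathcal B_\lambda$, and write $u=u_\lambda$ and $h=Bu$. Let $S$ index the $k$ largest entries of $|h|$, with ties broken by index. These entries are at least $c_0>t$. Set $J=(S\cup Z\cup X)^C$. By Lemma 2.1(1),

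$$|J|\ge m/2,\qquad\|h_J\|_1\ge\sigma_k(h)-tn\ge cn.$$

Let $\chi_i=\mathrm{sign}(h_i)$ for $i\in J$ and $\chi_i=0$ otherwise, and define

$$B'=\Theta_\lambda(B):=B-\frac t2\,\chi u^T.$$

The rows in $Z$ are unchanged, so $u_\lambda$ is the same for $B'$ as for $B$. The vector $B'u=h-\frac t2\chi$ has the same signs as $h$, and its entries on $S$ are strictly larger in absolute value than all the others. Hence $\lambda$ and $B'$ determine $S$, $J$ and $\chi$, so $\Theta_\lambda$ is injective. Moreover,

$$F_k(B'u)=F_k(h)+\frac t2|J|,\qquad|(B'u)_i|>\frac t2\quad\text{for } i\notin Z\cup X.\tag{2.6}$$

Divide $\mathcal B_\lambda$ into finitely many pieces according to the value of $\chi$. On each piece, for fixed $B_Z$, the map $\Theta_\lambda$ is a translation of the remaining rows. By Fubini's theorem it preserves Lebesgue measure. It increases the Gaussian density, because

$$\|B\|_F^2-\|B'\|_F^2=\sum_{i\in J}\Big(t|h_i|-\frac{t^2}4\Big)\ge\frac t2\|h_J\|_1\ge ctn.$$

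Therefore

$$\mathbb P(\mathcal B_\lambda)\le e^{-ctn}\,\mathbb P\big(\Theta_\lambda(\mathcal B_\lambda)\big).\tag{2.7}$$

*Counting labels.* Suppose that $B'=\Theta_\lambda(B)=\Theta_{\tilde\lambda}(\tilde B)$, and mark the objects belonging to $\tilde\lambda$ and $\tilde B$ with a tilde. If $|\tilde J|\ge|J|$, then (2.5), (2.6), (2.1) and (2.2) give

$$\begin{aligned}\mu_k-t^5n+\frac t2|J|\le F_k(B'\tilde u)&\le F_k(B\tilde u)+\frac t2|J|\,|u^T\tilde u|\\&\le\mu_k+t^6n+\frac t2|J|\,|u^T\tilde u|.\end{aligned}$$

Thus $1-|u^T\tilde u|\le Ct^4$. If $|\tilde J|<|J|$, the same bound follows by exchanging the two labels. Since $\|B'\|\le4\sqrt n$, for one choice of sign we have

$$\|B'u\pm B'\tilde u\|^2\le Ct^4n.$$

The vector $B'\tilde u$ vanishes on $\tilde Z$. By the second part of (2.6),

$$|\tilde Z\setminus(Z\cup X)|\le Ct^2n\le j.$$

As $|\tilde Z|=|Z|$, the two sets differ in at most $14j$ elements. Given $\lambda$, there are thus at most $\exp(Cj\log(1/t))$ choices for $\tilde Z$. Bounds of the same form hold for $\tilde X$ and $\tilde y$.

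So every matrix lies in at most $\exp(Cj\log(1/t))$ of the sets $\Theta_\lambda(\mathcal B_\lambda)$. Summing (2.7), we obtain

$$\sum_\lambda\mathbb P(\mathcal B_\lambda)\le\exp\big(-ctn+Ct^{1.5}\log(1/t)\,n\big),$$

which is exponentially small when $t$ is small. □

**Theorem 2.1.** *Let $A$ be Gaussian with $\delta n\le m\le(1-\delta)n$, and let $t>0$ be sufficiently small. With high probability, the following statements hold for all sets $S$ and all $\xi\in N(A)$ satisfying*

$$|S|\le k(A)+t^8n,\qquad\|\xi\|\le2C_0\sqrt n,\qquad\|\xi_{S^C}\|_1\le\|\xi_S\|_1+t^8n.\tag{2.8}$$

*(1) $\sum_iw_i\xi_i^2\le Ct^{1.7}n+Ct^{-0.9}\sum_iw_i|\xi_i|$ for all $w\in[0,1]^n$.*

*(2) If $\|\xi\|_0\le m+j$, then $|\xi_i|\le Ct$ for at least $d+3j$ indices $i\notin S$.*

**Proof** Let $k=k(A)$, so that $M_k<0$. By Lemma 2.1, $|S|\le m/3$ and $\xi=\alpha h$, where $h=Bu$, $\|u\|=1$ and $0\le\alpha\le C$.

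If $\alpha\le t$, then $\|\xi\|^2\le9t^2n$, which gives (1). Also, at most $m/3$ entries of $|\xi|$ exceed $Ct$, which gives (2).

If $\alpha>t$, then $\|h_S\|_1-\|h_{S^C}\|_1\ge-t^7n$. By (2.1),

$$F_k(h)\ge-t^7n-Ct^8n\ge M_k-t^6n.$$

Lemma 2.3 now gives (1). Under the assumption of (2), Lemma 2.4 gives $d+4j$ indices with $|h_i|\le2t$. It suffices to show that fewer than $j$ of them lie in $S$.

Otherwise, remove $j$ of them from $S$. At most $k-j/2$ indices remain. Since $h_{[k]}\ge c_0$, we get

$$\sum_{i\le k}h_{[i]}\ge\|h_S\|_1-2tj+c_0j/2.$$

Hence $F_k(h)\ge-t^7n+(c_0-4t)j>0$, which contradicts $M_k<0$. □

## 3 Uniform recovery by truncated ℓ_1 minimization

We use two elementary inequalities. For any $x,z$ and $S$, with $\xi=x-z$, the triangle inequality gives

$$\|\xi_{S^C}\|_1-\|\xi_S\|_1\le\|z\|_1-\|x\|_1+2\|x_{S^C}\|_1.\tag{3.1}$$

If $Az=Ax$, then Lemma 2.1(2) gives the a posteriori bound

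$$\sqrt n\,\|x-z\|\le C_0\big(\sigma_{\bar k}(x)+\sigma_{\bar k}(z)\big).\tag{3.2}$$

The following lemma is the form of the principle in [9, 15, 17] that we need.

**Lemma 3.1.** *Assume the conclusions of Lemma 2.1. Let $S$ and $I$ be index sets with*

$$|I|\ge a^2n,\qquad|I\setminus S|\le|I|/4,\qquad|S|\le k(A)+|I|/8.$$

*If $b=Ax$, then every solution $z$ of (1.4) with $T=I^C$ satisfies $\|x-z\|_1\le C\|x_{S^C}\|_1$.*

**Proof** Let $\xi=x-z$ and $k=k(A)$. Applying (3.1) to the coordinates in $T$, we obtain

$$\|\xi\|_1-\|\xi_{S\cup I}\|_1-\|\xi_{S\setminus I}\|_1\le2\|x_{S^C}\|_1.\tag{3.3}$$

Let $\Lambda(q)=\sum_{i\le q}\xi_{[i]}$, extended to real $q$ by linear interpolation. This function is concave and nondecreasing, and its slope on $[0,k]$ is at least $\xi_{[k]}$. By (1.3), $2\Lambda(k)\le\|\xi\|_1$. Since

$$|S\cup I|+|S\setminus I|=2|S|-|I|+2|I\setminus S|\le2k-|I|/4,$$

we have

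$$\|\xi_{S\cup I}\|_1+\|\xi_{S\setminus I}\|_1\le2\Lambda(k-|I|/8)\le\|\xi\|_1-|I|\,\xi_{[k]}/4.$$

With (3.3), this gives $a^2n\,\xi_{[k]}\le8\|x_{S^C}\|_1$. Finally, $\|\xi\|_1\le C_0\sigma_{2\bar k}(\xi)\le C_0n\,\xi_{[k]}$. □

**Theorem 3.1.** *For every $\delta\in(0,1/2]$ there are positive constants $C_0,t,\kappa,C_1,c_1,n_0$ with the following property. Let $n\ge n_0$ and $\delta n\le m\le(1-\delta)n$, let $A$ be an $m\times n$ Gaussian matrix, and set $K=k(A)+\lfloor\kappa n\rfloor$. With probability at least $1-e^{-c_1n}$, for all $x\in R^n$ and $\varepsilon\in R^m$, every output $\hat x$ of Algorithm 1 for $b=Ax+\varepsilon$ satisfies (1.5). In particular, every $K$-sparse vector $x$ is recovered exactly from $Ax$.*

**Proof** Take $\kappa=\gamma^2$. Assume the conclusions of Lemmas 2.1 and 2.2. Assume also those of Theorem 2.1, both for $t$ and with $t$ replaced by $\tau^2$. All of these hold with high probability, and they imply $K\le\bar k$.

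First let $\varepsilon=0$. By (3.2) and Step 5, it suffices to find one candidate $z$ for which $\sigma_{\bar k}(z)$ is at most a constant multiple of $\sigma_K(x)$. If $\sigma_K(x)\ge\gamma^2\rho$, then $z^0$ is such a candidate, because

$$\sigma_{\bar k}(z^0)\le\rho\le\gamma^{-2}\sigma_K(x).$$

So assume that $\sigma_K(x)<\gamma^2\rho$. The algorithm is positively homogeneous in $b$, so we may rescale to have $\rho=n$. Let $S$ index the $K$ largest entries of $|x|$, and let $\eta=x-z^0$. Then, using (3.2) for the last bound,

$$\|x_{S^C}\|_1\le\gamma^2n,\qquad\sigma_{\bar k}(z^0)=3an,\qquad\|\eta\|\le\sqrt n.\tag{3.4}$$

By (3.1), (2.1) and $F_{k(A)}(\eta)\le0$,

$$\|x\|_1-\|z^0\|_1\le F_K(\eta)+2\gamma^2n\le C\gamma^2n\le\gamma n.$$

Also $\|\eta\|_1\le n$. Hence $x\in\mathcal C$.

*(i) For every $z\in\mathcal C$, the vector $x-z$ is close to $V_E$.* Let $Z=E^C$. Since $v^Tz=\|z^0\|_1$, we have

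$$\sum_i(|z_i|-v_iz_i)\le\gamma n,$$

and every term is nonnegative. By Lemma 2.2(2) and the choice of $E$, $|v_i|\le1-\tau$ on $Z$. Therefore

$$\|z_Z\|_1\le\tau^{16}n,\qquad\sum_i(|z_i|-s_iz_i)\le2\gamma n.\tag{3.5}$$

Let $\xi=x-z$. Then $\|\xi\|_1\le2n$, so $\|\xi\|\le2C_0\sqrt n$ by Lemma 2.1(2). Since $\|z^0\|_1\le\|x\|_1$, (3.1) gives

$$\|\xi_{S^C}\|_1-\|\xi_S\|_1\le3\gamma n.$$

Thus $(S,\xi)$ satisfies (2.8) with $t$ replaced by $\tau^2$. Apply Theorem 2.1(1) with this parameter and the indicator vector of $Z$. Using (3.5) for $x$ and $z$, we find

$$\|\xi_Z\|^2\le C\tau^{3.4}n+C\tau^{-1.8}\tau^{16}n\le C\tau^{3.4}n.$$

By Lemma 2.2(1), the orthogonal projection $\bar\xi$ of $\xi$ onto $V_E$ satisfies

$$\|\xi-\bar\xi\|\le C\tau^{0.7}\sqrt n\le t^9\sqrt n.\tag{3.6}$$

It follows that $(S,\bar\xi)$ satisfies (2.8) with the parameter $t$, and $\|\bar\xi\|_0\le m+j$.

*(ii) The error is small on the weights $w$.* Let $z\in\mathcal C$. Since $|Z|=d-j$, Theorem 2.1(2) gives a set $J\subset E\setminus S$ with $|J|=4j$ on which $|\bar\xi_i|\le Ct$. By (3.4) and (3.6),

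$$\sum_{i\in J}s_iz_i\le\|x_{S^C}\|_1+\|\xi-\bar\xi\|_1+\|\bar\xi_J\|_1\le Ctj.$$

Hence $\max_{z\in\mathcal C}\min_{w\in\Omega_E}\sum_iw_is_iz_i\le Ctj$. Both sets are compact and convex, so by the minimax theorem the value of (1.7) is at most $Ctj$. With (3.5), the weights found in Step 2 satisfy $\sum_iw_i|z_i|\le Ctj$ for all $z\in\mathcal C$. Taking $z=x$ and $z=z^0$, we obtain

$$\sum_iw_i|\eta_i|\le Ctj.\tag{3.7}$$

*(iii) The error is close to $W$.* Let $\bar\eta$ be the projection of $\eta$ onto $V_E$. Part (i) applies with $z=z^0$. So (3.6), (3.7) and Theorem 2.1(1) give

$$\sum_iw_i\bar\eta_i^2\le Ct^{1.7}n+Ct^{-0.9}\,tj\le Ct^{0.1}j.$$

By Lemma 2.2(3), $\mathrm{dist}(\bar\eta,W)^2\le Ct^{0.1}n$. The projection of $\bar\eta$ onto $W$ has norm at most $\sqrt n$. Thus for some net point $\zeta$, the vector $\tilde x=z^0+\zeta$ satisfies

$$\|\tilde x-x\|_1\le\sqrt n\,\|\zeta-\eta\|\le Ct^{0.05}n.\tag{3.8}$$

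*(iv) This net point gives an accurate support estimate.* By (3.4) and $\|z^0\|_1\le\|x\|_1$,

$$\sum_{i\in S}\min(|x_i|,|\eta_i|)\ge\sum_{i\in S}(|x_i|-|z_i^0|)\ge\|z^0_{S^C}\|_1-\|x_{S^C}\|_1\ge2an.$$

Let $L=\{i\in S\mid|x_i|\ge a\}$. The left side is at most $an+\sqrt{|L|n}$, so $|L|\ge a^2n$.

Let $I$ index the $\lceil a^2n\rceil$ largest entries of $|\tilde x|$. Since $|L|\ge|I|$, we can match the indices $i\in I\setminus S$ with distinct indices $i'\in L\setminus I$. For each pair we have $|\tilde x_{i'}|\le|\tilde x_i|$, and hence

$$a\le|x_{i'}|\le|x_i|+|\tilde x_i-x_i|+|\tilde x_{i'}-x_{i'}|.$$

Summing over the pairs and using (3.8), we get

$$a\,|I\setminus S|\le\gamma^2n+Ct^{0.05}n.$$

The constants $a$ and $C$ do not depend on $t$. So for small $t$ the assumptions of Lemma 3.1 hold. The corresponding solution $z$ of (1.4) satisfies

$$\sigma_{\bar k}(z)\le\sigma_K(x)+\|x-z\|_1\le C\sigma_K(x).$$

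This proves (1.5) for $\varepsilon=0$, once $t$ is fixed in terms of $\delta$.

Finally, Lemma 1.1 gives $s_{\min}(A^T)\ge c\sqrt n$ with high probability. For general $\varepsilon$ we then have $b=Ax'$ with $x'=x+A^\dagger\varepsilon$. Here $\|x'-x\|\le C\|\varepsilon\|/\sqrt n$ and $\sigma_K(x')\le\sigma_K(x)+C\|\varepsilon\|$. Applying the noiseless bound to $x'$ completes the proof. □

**Remark 1.** *The proof gives $\kappa=e^{-34/t^2}$ and uses up to $(3/t)^r$ truncated problems. It shows that the strong threshold of ℓ_1 minimization is not a computational barrier, but it does not give a practical gain. It makes no claim for $m=o(n)$, or for the reweighting rule of [2].*

## 4 Unique solution of ℓ_p minimization

We now show that Algorithm 1 solves the nonconvex problem (1.2) globally, on a sparsity range where (1.3) fails.

**Corollary 4.1.** *For every $\delta\in(0,1/2]$ and $p\in(0,1)$ there is $\kappa_p=\kappa_p(\delta)>0$ with the following property. Let $A$ be Gaussian with $\delta n\le m\le(1-\delta)n$. With high probability, for every $x$ with $\|x\|_0\le k(A)+\kappa_pn$ and $b=Ax$, the vector $x$ is both the unique solution of (1.2) and the output of Algorithm 1.*

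**Proof** Let $k=k(A)$, and let $\xi\in N(A)$ be nonzero. By Lemma 2.1(1), we can scale it so that $\xi_{[k]}=1$. Let $y\in\{-1,0,1\}^n$ be nearest to $\xi$ in each coordinate. We claim that $\|\xi-y\|_1\ge cn$.

Let $H$ index the $\lfloor c_0n/2\rfloor$ largest entries of $|\xi-y|$. Since $\|y\|_0\ge k$, we have $\|y_{H^C}\|^2\ge c_0n/2$. Write $A_H$ for the submatrix with columns in $H$. For each fixed pair $(H,y_{H^C})$, the matrix

$$\big[\,A_H,\ \ A_{H^C}y_{H^C}/\|y_{H^C}\|\,\big]$$

is Gaussian with at most $m/2$ columns. There are at most $4^n$ pairs. By Lemma 1.1, with high probability all these matrices have smallest singular value at least $c\sqrt n$, and $\|A\|\le3\sqrt n$. Then $A\xi=0$ gives

$$cn\le\|A_H\xi_H+A_{H^C}y_{H^C}\|=\|A_{H^C}(y-\xi)_{H^C}\|\le3\sqrt n\,\frac{\|\xi-y\|_1}{\sqrt{|H|}},$$

which proves the claim.

There is $\beta_p>0$ such that $|\theta^p-\theta|\ge\beta_p\,\mathrm{dist}(\theta,\{0,1\})$ for all $\theta\ge0$. Since $\xi_{[i]}\ge1$ for $i\le k$ and $\xi_{[i]}\le1$ for $i>k$, we obtain

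$$\sum_{i\le k+q}\xi_{[i]}^p-\sum_{i>k+q}\xi_{[i]}^p\le F_k(\xi)-\sum_i\big|\,|\xi_i|^p-|\xi_i|\,\big|+2q<-c\beta_pn+2q.$$

Set $\kappa_p=\min(\kappa,c\beta_p/2)$. If $x$ has support $S$ with $|S|\le k+\kappa_pn$, then every nonzero $\xi\in N(A)$ satisfies $\|\xi_S\|_p^p<\|\xi_{S^C}\|_p^p$. As in [4, Theorem 3.1], it follows that

$$\|x+\xi\|_p^p\ge\|x\|_p^p-\|\xi_S\|_p^p+\|\xi_{S^C}\|_p^p>\|x\|_p^p.$$

So $x$ is the unique solution of (1.2). By Theorem 3.1, it is the output of Algorithm 1. □
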